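# THE DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY ON TREES

Claude

*Autonomous unpublished manuscript*

Let $\mu_n$ be the empirical measure of $n$ i.i.d. observations with an arbitrary law $\mu$, and let $\mathscr C$ be a countable class of sets, any two of which are nested or disjoint. We show that Massart's two-sided inequality for half-lines,

$$P\Big(\sqrt n\,\sup_{C\in\mathscr C}|\mu_n(C)-\mu(C)|>\lambda\Big)\le 2\exp(-2\lambda^2),$$

holds for every such class and every $\lambda>0$, provided that $n$ exceeds an absolute constant, which we do not compute. It can fail for $n=4$, but it holds for all $n$ if the threshold $\lambda$ is raised by $(\lambda^2+6)/\sqrt n$. Among all these classes, the half-lines are asymptotically least favourable at every level. The main tool is a reflection inequality for sums over a tree which needs no symmetry of the summands.

## 1. Introduction.

Let $x_1,\dots,x_n$ be independent random elements of a measurable space, with common law $\mu$ and empirical measure $\mu_n$. For a countable class $\mathscr C$ of measurable sets, put

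$$Z_n=\sqrt n(\mu_n-\mu),\qquad D_n(\mathscr C)=\sup_{C\in\mathscr C}|Z_n(C)|.$$

We write $D_n$ for the classical statistic, in which $\mu$ is uniform on $[0,1]$ and $\mathscr C$ consists of the half-lines $(-\infty,u]$ with $u$ rational. Kolmogorov (1933) found that

$$\lim_{n\to\infty}P(D_n>\lambda)=K(\lambda)=2\sum_{k=1}^\infty(-1)^{k+1}\exp(-2k^2\lambda^2).\tag{1.1}$$

Sharpening the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), Massart (1990) proved that, for all $n$ and $\lambda>0$,

$$P(D_n>\lambda)\le2\exp(-2\lambda^2).\tag{1.2}$$

His proof compares the first passage times of the empirical process and of the Brownian bridge, and then adds two one-sided bounds. Reeve (2024) gave a martingale proof, which also removes a restriction on $\lambda$ in the one-sided case. Both arguments use the total order of the half-lines. We ask whether (1.2) itself needs that order, or whether the index set may branch.

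Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are all nonempty. A countable class of measurable sets, no two of which cross, will be called a *tree class*. The main examples are the *laminar* classes, whose members are pairwise nested or disjoint. They include the dyadic cubes of all sizes in $\mathbb R^d$, the sets of words with a given prefix and the clades of a phylogeny.

The available bounds for such classes are weaker than (1.2). General inequalities for Vapnik–Chervonenkis classes multiply $\exp(-2\lambda^2)$ by a power of $\lambda$ and an unspecified constant [Talagrand (1994)]. One can also traverse the tree depth first, which turns its subtrees into intervals; related traversals appear in Friedman and Rafsky (1979) and Padilla, Sharpnack, Scott and Tibshirani (2018). This bounds $D_n(\mathscr C)$ by the statistic of Kuiper (1960), whose limiting tail is equivalent to $8\lambda^2\exp(-2\lambda^2)$. Evans and Matsen (2012) studied $L^p$ norms of the two-sample process on a tree, by Gaussian approximations that depend on the tree.

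Our main result is that, for large samples, branching costs nothing in (1.2).

**THEOREM 1.** (i) *For every $n\ge1$, every law $\mu$, every tree class $\mathscr C$ and every $\lambda>0$,*

$$P\Big(D_n(\mathscr C)>\lambda+\frac{\lambda^2+6}{\sqrt n}\Big)\le2\exp(-2\lambda^2).\tag{1.3}$$

(ii) *There is an absolute constant $n_0$ such that, for every $n\ge n_0$, every $\mu$, every tree class $\mathscr C$ and every $\lambda>0$,*

$$P(D_n(\mathscr C)>\lambda)\le2\exp(-2\lambda^2).\tag{1.4}$$

**COMMENT 1.** (i) By (1.1), neither the factor 2 nor the exponent can be improved in (1.3) or (1.4). Adding complements preserves a tree class, so there is no one-sided version with factor 1.

(ii) Some restriction on $n$ is necessary in (1.4). Let $n=4$, let $\mu$ be uniform on eight points, and let $\mathscr C$ consist of the singletons and two disjoint triples. Then $D_4(\mathscr C)<3/4$ only if the observations are distinct and each triple contains one or two of them. There are 54 such sets of four points, so

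$$P(D_4(\mathscr C)\ge3/4)\ge 1-54\cdot24/8^4>0.68>2\exp(-9/8).$$

Thus $n_0\ge5$. Our proof would give only an enormous value of $n_0$, and we do not know the least one.

The law of $D_n(\mathscr C)$ depends on the tree, even in the limit. The worst case can nevertheless be identified.

**THEOREM 2.** *Uniformly in $\lambda>0$,*

$$\lim_{n\to\infty}\ \sup_{\mu,\mathscr C}P(D_n(\mathscr C)>\lambda)=K(\lambda),$$

*where the supremum is over all laws and all tree classes.*

So Kolmogorov's critical values are asymptotically valid on every tree, even one that changes with $n$. At the 5% level one may use 1.358, where Kuiper's statistic requires 1.747.

Next consider a connected graph with countably many vertices, and let $V(f)$ be the sum of $|f(u)-f(v)|$ over its edges. Two-sample tests based on this seminorm were studied by Green, Balakrishnan and Tibshirani (2024). Choose a rooted spanning tree. Up to a constant, $f$ is a linear combination of the indicators of the sets of descendants, with coefficients of total absolute value at most $V(f)$. This gives the following consequence.

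**COROLLARY 1.** *For any law on the vertices of a countable connected graph, (1.3) holds with $\sup_{V(f)\le1}|\int f\,dZ_n|$ in place of $D_n(\mathscr C)$. So does (1.4) when $n\ge n_0$.*

The proof of (1.3) also yields a maximal inequality for general lattice sums.

**THEOREM 3.** *Let $(\xi_i)_{i\in I}$ be finitely many independent integer valued random variables. Let $S_C=\sum_{i\in C}\xi_i$ and $f_C(j)=P(S_C=j)$. For any laminar class $\mathscr C$ of nonempty subsets of $I$ and any integers $L\ge1$ and $j$,*

$$P\big(f_C(S_C)\le f_C(S_C-L)+f_C(S_C+L)\text{ for some }C\in\mathscr C,\ S_I=j\big)\le f_I(j-L)+f_I(j+L).$$

## 2. Proof of the main results.

We begin with some reductions. By monotone convergence, $\mathscr C$ may be taken finite. Let $I$ be the set of atoms of positive mass of the algebra it generates, and regard its members as subsets of $I$. Fix $i_0\in I$. Passing to complements, which does not change $D_n(\mathscr C)$, we arrange that $\mu(C)\le\frac12$ for every member, with $i_0\notin C$ in case of equality. No two members can now cover $I$, so $\mathscr C$ is laminar. We discard the empty set and suppose that some member remains.

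Adjoin $I$ and the singletons to form a rooted tree, in which each set other than a singleton is partitioned by its *children*. Represent $I$ by $(0,1]$, and recursively divide the interval of each set among its children, in any order, giving $C$ the length $\mu(C)$. We may thus assume, when convenient, that $\mu$ is uniform and that $\mathscr C$ consists of intervals. In that case $Z_n(u)$ stands for $Z_n((0,u])$ and $\|\cdot\|$ for the supremum norm. The letter $Z$ denotes a Brownian bridge, and $Z(C)$ its increment over $C$.

The idea is as follows. On a line, the method of images expresses the density of the paths that stay in a band as the free density minus some of its translates. Where two branches of a tree meet, two such densities are convolved. We shall see that this convolution is at least what the method of images prescribes for the union.

Keep the notation of Theorem 3 and set

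$$\Delta f(j)=f(j)-f(j-L)-f(j+L).$$

To deal with the skewness of small counts, we include an additive term. Let $t_i\ge0$ for $i\in I$, let $\kappa$ be a nonnegative summable function on $\mathbb Z$, and put

$$e_C=\Big(\sum_{i\in C}t_i\Big)\,\kappa*f_C.$$

Call $C$ *exceptional* if $\Delta f_C(S_C)\le e_C(S_C)$.

**PROPOSITION 1.** *For any laminar class $\mathscr C$ of nonempty subsets of $I$ and any integer $j$,*

$$P(\text{some }C\in\mathscr C\text{ is exceptional},\ S_I=j)\le f_I(j-L)+f_I(j+L)+e_I(j).$$

Theorem 3 is the case $\kappa=0$. The proof rests on one lemma.

**LEMMA 1.** *For nonnegative summable functions $f,g$ on $\mathbb Z$,*

$$(\Delta(f*g))^+\le(\Delta f)^+*(\Delta g)^+.$$

PROOF. Let $w=\Delta g$. For every $j$,

$$w(j)+w(j+L)=-g(j-L)-g(j+2L)\le0,$$

$$w(j-L)+w(j)+w(j+L)=-g(j-2L)-g(j)-g(j+2L)\le0.$$

Whether none, one or both of $w(j\pm L)$ are positive, it follows that

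$$w^+(j-L)+w^+(j+L)\le w^+(j)-w(j).$$

This says that $w\le\Delta(w^+)$. As $\Delta$ commutes with convolution,

$$\Delta(f*g)=f*w\le f*\Delta(w^+)=(\Delta f)*w^+\le(\Delta f)^+*w^+.$$

The last expression is nonnegative, so the lemma follows. □

PROOF OF PROPOSITION 1. Enlarge $\mathscr C$ to a maximal laminar class of nonempty sets. It then contains $I$ and the singletons, and every member other than a singleton has exactly two children. Let $g_C(j)$ be the probability that $S_C=j$ and that no member contained in $C$ is exceptional. We show by induction that

$$g_C\ge u_C-e_C,\qquad\text{where }u_C=(\Delta f_C)^+.\tag{2.1}$$

At a point $j$ where $\Delta f_C(j)\le e_C(j)$, the right side is nonpositive. Consider any other $j$. If $C$ is a singleton, then $g_C(j)=f_C(j)\ge u_C(j)$. If $C$ has children $A,B$, then $g_C(j)=g_A*g_B(j)$ by independence. Put $v_A=g_A\wedge u_A$ and $v_B=g_B\wedge u_B$. We have $0\le u_A-v_A\le e_A$ and $u_A\le f_A$, and likewise for $B$. Hence

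$$g_A*g_B\ge v_A*v_B\ge u_A*u_B-e_A*f_B-f_A*e_B=u_A*u_B-e_C.$$

Lemma 1 gives $u_A*u_B\ge u_C$, which proves (2.1). Finally, $f_I-g_I\le f_I-\Delta f_I+e_I$. □

We shall apply Proposition 1 to Poisson variables. Write $\pi_t(j)=e^{-t}t^j/j!$, with $\pi_t(j)=0$ for $j<0$, and

$$h(u)=(1+u)\log(1+u)-u,\qquad u\ge-1.$$

We need the classical Bernstein bound

$$h(u)\ge\frac{u^2}{2(1+u/3)},\qquad u\ge0,\tag{2.2}$$

and three more elementary estimates.

**LEMMA 2.** (i) $h(v+v^2/6)\ge v^2/2$ *for $v\ge0$.*

(ii) $h(-u)\le v^2/2$ *whenever $0\le u\le v-v^2/4$.*

(iii) *Let $\lambda>0$, $\varepsilon=\lambda/\sqrt n$ and $L=\lceil2\lambda\sqrt n+2\lambda^2/3\rceil+1$. Then*

$$\frac{\pi_n(n-L)+\pi_n(n+L)}{\pi_n(n)}\le\Big(2-\frac{3\varepsilon}{1+2\varepsilon}\Big)e^{-2\lambda^2}.$$

PROOF. After one differentiation, (i) reduces to $\log(1+v+v^2/6)\ge v/(1+v/3)$. After a second, it reduces to $(1+v/3)^3\ge1+v+v^2/6$, which is clear.

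In (ii) we have $u\le1$ and $h(-u)\le1$, so we may suppose that $v\le2$. With $r=1-v/2$, the derivative of $h(-v+v^2/4)$ with respect to $v$ is $-2r\log r\le2(1-r)=v$. Since $h(-u)$ increases with $u$, (ii) follows.

For (iii), note that

$$\frac{\pi_n(n-L)}{\pi_n(n)}\le\exp\Big(-\frac{L(L-1)}{2n}\Big)\le e^{-2\lambda^2-\varepsilon}\le\frac{e^{-2\lambda^2}}{1+\varepsilon}.$$

Comparing a sum with an integral and using (i) with $v=2\varepsilon$, we also get

$$\frac{\pi_n(n+L)}{\pi_n(n)}=\prod_{i=1}^L\Big(1+\frac in\Big)^{-1}\le\frac{\exp(-nh((L-1)/n))}{1+L/n}\le\frac{e^{-2\lambda^2}}{1+2\varepsilon}.$$

Adding these two bounds gives (iii). □

**COMMENT 2.** Independent Poisson variables with means $n\mu(i)$, conditioned on having sum $n$, are distributed as the counts $n\mu_n(i)$. Also, by unimodality, if $\pi_t(j)$ exceeds both $\pi_t(j\pm L)$, then $j$ is among the $L$ most probable values under $\pi_t$. Theorem 3 and Lemma 2(iii) therefore give the following statement for every $n$ and every countable laminar class. With probability at least $1-2e^{-2\lambda^2}$, each count $n\mu_n(C)$ is among the $L$ most probable values of the Poisson law with mean $n\mu(C)$.

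This band has almost the width $2\lambda\sqrt n$ of Massart's band, but it is off centre for small sets. The term $e_C$ serves to recentre it.

PROOF OF THEOREM 1(i). Take $\varepsilon$ and $L$ as in Lemma 2(iii), and put

$$x=\lambda\sqrt n+\lambda^2+6,\qquad a=\frac{3\varepsilon}{1+2\varepsilon}e^{-2\lambda^2}.$$

We must bound the probability that $|n\mu_n(C)-n\mu(C)|>x$ for some $C$. We may assume that $\lambda^2>1/3$ and $x<n$, since (1.3) is otherwise trivial. Then $n\ge7$ and

$$x\ge\lambda^2+7,\qquad 2x-L\ge\tfrac43\lambda^2+10.\tag{2.3}$$

Apply Proposition 1 to Poisson variables with means $t_i=n\mu(i)$, taking

$$\kappa(k)=\frac an\Big(1+\frac xn\Big)^{-n}\frac{x^k}{k!}\quad(k\ge0),\qquad\kappa(k)=0\quad(k<0).$$

A set with mean $t$ and count $j$ is exceptional exactly when $H_++H_-+M\ge1$, where

$$H_+=\frac{j(j-1)\cdots(j-L+1)}{t^L},\qquad H_-=\frac{t^L}{(j+1)\cdots(j+L)},\qquad M=\frac{at}n\,\frac{(1+x/t)^j}{(1+x/n)^n}.$$

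[The last fraction is the reverse martingale used by Reeve (2024).] Since $M=a$ when $t=j=n$, Lemma 2(iii) shows that, given $S_I=n$, an exceptional set exists with probability at most $2e^{-2\lambda^2}$.

It remains to check that $|j-t|>x$ implies $H_++H_-+M\ge1$. Set

$$z=z(t)=t\,h(x/t),\qquad z_0=\tfrac85\lambda^2+12.$$

CLAIM 1. If $j<t-x$, then $H_-\ge1$.

PROOF OF CLAIM 1. By (2.3), the arithmetic mean of $j+1,\dots,j+L$ is less than $t$. So is their geometric mean. □

CLAIM 2. If $j>t+x$ and $z\le z_0$, then $H_+\ge1$.

PROOF OF CLAIM 2. This is clear if $L\le x$, so let $L>x$. Write $z=tv^2/2$ with $v>0$. Lemma 2(i) gives $x/t\le v+v^2/6$, while (2.3) gives $2x-L\ge5z_0/6\ge5tv^2/12$. Hence

$$0<(L-x)/t\le v-v^2/4\le1.$$

By Lemma 2(ii),

$$\log H_+\ge\int_{t+x-L}^{t+x}\log\frac ut\,du=t\,h\Big(\frac xt\Big)-t\,h\Big(-\frac{L-x}t\Big)\ge0.\qquad\square$$

CLAIM 3. If $j>t+x$ and $z\ge z_0$, then $H_++M\ge1$.

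PROOF OF CLAIM 3. We have $x/n\ge\varepsilon+\varepsilon^2$ and $\log(1+\varepsilon+\varepsilon^2)\le\varepsilon+\varepsilon^2/2$. Therefore

$$x-n\log(1+x/n)\ge\lambda^2/2,\qquad x^3\ge n^3\varepsilon^3(1+2\varepsilon).$$

Since $(1+x/t)^{t+x}=e^{z+x}$, these give

$$M\ge M_0(t):=3\lambda^4\,t\,x^{-3}\exp(z-3\lambda^2/2).$$

The function $e^z/z^3$ increases for $z\ge3$. Thus, for $z\ge z_0$,

$$\frac{3\lambda^4e^{z-3\lambda^2/2}}{z^3}\ge\frac{3e^{12}}{1.6^3}\Big(\frac{\lambda^2}{\lambda^2+7.5}\Big)^2\frac{e^{\lambda^2/10}}{\lambda^2+7.5}\ge\frac{3e^{12}}{1.6^3\cdot23.5^2\cdot10}>21.$$

Consequently,

$$M_0(t)\ge21\,t\,(z/x)^3\qquad\text{whenever }z(t)\ge z_0.\tag{2.4}$$

(a) *The case $t\ge x/2$.* By (2.2), $z\ge3x^2/(10t)$. So (2.4) and $L\le2x$ give $M\ge x^3/(3t^2)\ge L^3/(24t^2)$.

If $j<L$, then $L>3x/2>9$ and $t<L-x\le L/2$, whence $M\ge L/6>1$.

If $j\ge L$, pair the factors of $H_+$ symmetrically about $c=j-(L-1)/2>t$. Let $d$ run over the positive numbers among $(L-1)/2,(L-3)/2,\dots$. Then $\sum d^2=L(L^2-1)/24$, and

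$$H_+=(c/t)^L\prod_d(1-d^2/c^2)\ge1-\frac{L^3}{24t^2}\ge1-M.$$

(b) *The case $1/2\le t\le x/2$.* Now (2.2) gives $z\ge3x/5$, and (2.4) gives $M_0(t)\ge\frac{21}2(3/5)^3>1$.

(c) *The case $t<1/2$.* By (2.3), $z(1/2)\ge(x+\frac12)\log15-x\ge z_0$, so $M_0(1/2)>1$ by (b). Moreover, on $(0,1/2]$,

$$t\frac d{dt}\log M_0(t)=1-x+t\log(1+x/t)\le1-x+\sqrt{tx}<0.$$

Hence $M_0(t)>1$. This proves Claim 3, and with it (1.3). □

In the Gaussian case the whole series of images can be kept.

**PROPOSITION 2.** *For every finite laminar class $\mathscr C$ of subintervals of $(0,1]$ and every $\lambda>0$,*

$$P\Big(\max_{C\in\mathscr C}|Z(C)|>\lambda\Big)\le K(\lambda).$$

PROOF. Let $\phi_t$ be the centred normal density with variance $t$, and set

$$q_t(y)=\sum_{k\in\mathbb Z}(-1)^k\phi_t(y-2k\lambda),\qquad p_t=q_t\mathbb 1_{[-\lambda,\lambda]}.$$

It is classical that $p_t$ is the density at time $t$ of Brownian motion killed on leaving $(-\lambda,\lambda)$. In particular $0\le p_t\le\phi_t$. Since $q_t(y+2\lambda)=-q_t(y)$, we have $q_t\le p_t$ on $[-2\lambda,2\lambda]$. The same identity lets us fold an integral over $\mathbb R$ onto $[-\lambda,\lambda]$:

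$$q_{s+t}(y)=\int_{\mathbb R}\phi_s(u)q_t(y-u)\,du=\int_{-\lambda}^\lambda p_s(u)q_t(y-u)\,du.$$

Taking $|y|\le\lambda$, we conclude that

$$p_{s+t}\le p_s*p_t.\tag{2.5}$$

Let $W$ be a Brownian motion, and enlarge $\mathscr C$ to a maximal laminar class of unions of its atoms. Let $g_C$ be the density of $W(C)$ on the event that $|W(C')|\le\lambda$ for all members $C'\subset C$. On $[-\lambda,\lambda]$, it equals $\phi_{\mu(C)}$ for an atom, and $g_A*g_B$ for a set with children $A,B$. By (2.5) and induction, $g_C\ge p_{\mu(C)}$. Conditioning on $W(1)=0$ gives

$$P\Big(\max_C|Z(C)|\le\lambda\Big)=\frac{g_{(0,1]}(0)}{\phi_1(0)}\ge\frac{p_1(0)}{\phi_1(0)}=1-K(\lambda).\qquad\square$$

From now on we use the coupling of Bretagnolle and Massart (1989). For $n\ge2$, the uniform empirical process and a Brownian bridge can be constructed so that $P(\sqrt n\|Z_n-Z\|>y+12\log n)\le2e^{-y/6}$ for all $y>0$. Equivalently,

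$$P(\|Z_n-Z\|>\eta)\le2n^2\exp(-\eta\sqrt n/6),\qquad\eta>0.\tag{2.6}$$

PROOF OF THEOREM 2. Set $K=1$ on $(-\infty,0]$, so that $K$ is uniformly continuous on $\mathbb R$. By Proposition 2 and (2.6) with $\eta=n^{-1/4}$,

$$P(D_n(\mathscr C)>\lambda)\le K(\lambda-2n^{-1/4})+2n^2\exp(-n^{1/4}/6).$$

The matching lower bound is (1.1), where the convergence is uniform because $K$ is continuous. □

Theorem 2 will give (1.4) for bounded $\lambda$. For large $\lambda$, we compare the tree directly with a line. A side branch creates new opportunities for a large deviation, but it also hides a segment of the line. The next two lemmas show that, for a suitable line, the second effect is the larger one. The line follows heaviest children, as in the path decomposition of Sleator and Tarjan (1983).

**LEMMA 3.** *Suppose that $I$ has at least three elements. The representation by intervals can be chosen so that, for some numbers $0<m\le s\le1-2m$, every member of $\mathscr C$ either has length at most $m$, or is of the form $(0,u]$ or $(u,1]$ with $u\notin(s,s+m)$.*

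PROOF. Among the children of $I$, put the heaviest, $A$, first and the second heaviest, $B$, last. Within $A$ put the heaviest child first, do the same within that child, and continue down to a singleton. Treat $B$ symmetrically, putting heaviest children last.

Call all the other children met in this process *branches*. They are disjoint, and there is at least one. Each member of $\mathscr C$ either lies in a branch, or is an initial or final interval with no endpoint interior to a branch.

Let $(s,s+m]$ be a longest branch. If it is a child of $I$, it lies between $A$ and $B$, which both have length at least $m$. If it lies in $A$, a sibling of length at least $m$ precedes it. In that case $A$ is not a singleton, so $\mu(A)\le\frac12$ and $1-s-m\ge\frac12\ge m$. The case of $B$ is symmetric. □

**LEMMA 4.** *Let $0<m\le s\le1-2m$ and $\lambda\ge600$. Let $\omega$ be the supremum of $|Z(J)|$ over the intervals $J$ of length at most $m$, and let*

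$$G=\{|Z(u)|\le0.99\lambda\text{ for all }u\notin(s,s+m),\ \ Z(s+m/2)>1.01\lambda\}.$$

*Then $P(\omega>0.98\lambda)\le P(G)$.*

PROOF. Put $\sigma^2=m(1-m)$ and note that $m\le1/3$. Every interval of length at most $m$ lies in one of the blocks $[km,(k+2)m]$, $0\le k\le1/m-1$. Within one block, the variables $\pm Z(J)$ have variance at most $\sigma^2$. Their supremum has mean at most $2E\|Z\|\le4\int_0^\infty e^{-2y^2}dy<3$.

By Borell's inequality, this supremum exceeds its mean by more than $y$ with probability at most $\exp(-y^2/(2\sigma^2))$ [Adler and Taylor (2007), Theorem 2.1.1]. Since $0.98\lambda-3\ge0.975\lambda$,

$$P(\omega>0.98\lambda)\le m^{-1}\exp(-0.475\lambda^2/\sigma^2).\tag{2.7}$$

Now put $c=s+m/2$. As $3m/2\le c\le1-3m/2$ and $m\le1/3$,

$$c(1-c)\ge\tfrac32m(1-\tfrac32m)\ge\tfrac98\sigma^2.$$

Let $\psi_1$ interpolate linearly the values $0,\,1.02,\,0$ at $0,\,c,\,1$. Let $\psi_2$ interpolate linearly the values $0.98,\,1.02,\,0.98$ at $s,\,c,\,s+m$, and equal $0.98$ elsewhere. The function $\psi=\psi_1\wedge\psi_2$ vanishes at 0 and 1, and

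$$\int_0^1\psi'^2\le\int_0^1\psi_1'^2+\int_0^1\psi_2'^2=\frac{1.02^2}{c(1-c)}+\frac{0.0064}m\le\frac{0.94}{\sigma^2}.$$

The event $G$ contains $\{\|Z-\lambda\psi\|<\lambda/100\}$. The Cameron–Martin formula and the symmetry of $Z$ therefore give

$$P(G)\ge P(\|Z\|<\lambda/100)\exp\Big(-\frac{\lambda^2}2\int_0^1\psi'^2\Big)\ge\tfrac12\exp(-0.47\lambda^2/\sigma^2).$$

This is at least the bound in (2.7), because $\exp(0.005\lambda^2/\sigma^2)\ge0.005\lambda^2/m\ge2/m$. □

In the three cases below, "for large $n$" means for $n$ beyond an absolute constant.

PROOF OF THEOREM 1(ii) (where $\lambda\le600$). The function $2e^{-2\lambda^2}-K(\lambda)$ is continuous and strictly positive on $[0,600]$. Theorem 2 thus gives (1.4) for large $n$. □

PROOF OF THEOREM 1(ii) (where $600\le\lambda\le\sqrt n/2400$). If $I$ has two elements, (1.2) applies directly. Otherwise use the representation of Lemma 3, and define

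$$O=\{|Z_n(u)|>\lambda\text{ for some }u\notin(s,s+m)\},\qquad R=\{\|Z_n-Z\|>\lambda/100\}.$$

By Lemma 3, the event $\{D_n(\mathscr C)>\lambda\}$ is contained in $O\cup\{\omega>0.98\lambda\}\cup R$. On the other hand, $O$ and $G\setminus R$ are disjoint subsets of $\{D_n>\lambda\}$. Lemma 4 yields

$$P(D_n(\mathscr C)>\lambda)\le P(O)+P(G)+P(R)\le P(D_n>\lambda)+2P(R).\tag{2.8}$$

To absorb the last term, we use Massart's nonasymptotic form of Smirnov's expansion [Massart (1990), inequality (2.11)]. Let $D_n^-=\sup_u(-Z_n(u))$ and $b=0.4345$. For $n\ge39$ and $1.0841n^{-1/6}\le\lambda\le\sqrt n/2$, that inequality gives, after dropping a negative term,

$$\frac{3\sqrt n}{2\lambda}\big(e^{2\lambda^2}P(D_n^->\lambda)-1\big)\le-1+\Big(\lambda+\frac1{4\lambda}+\frac{3b}\lambda+\frac{3b}{2\lambda^3}\Big)n^{-1/2}+\frac b2\Big(4\lambda+\frac1\lambda\Big)n^{-3/2}.$$

In our range the right side is less than $-1/2$. The two one-sided statistics have the same law, so

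$$P(D_n>\lambda)\le\Big(2-\frac{2\lambda}{3\sqrt n}\Big)e^{-2\lambda^2}\le\Big(2-\frac{400}{\sqrt n}\Big)e^{-2\lambda^2}.$$

Also $\lambda\sqrt n/600-2\lambda^2\ge\lambda\sqrt n/1200\ge\sqrt n/2$, and so (2.6) gives

$$2P(R)\le4n^2e^{-\sqrt n/2}e^{-2\lambda^2}.$$

Substituting both bounds in (2.8) proves (1.4) for large $n$. □

PROOF OF THEOREM 1(ii) (where $\lambda\ge\sqrt n/2400$). We may assume that $\lambda\le\sqrt n$. Put $\rho=\lambda/\sqrt n-2/n$, which is at least $1/4800$ for large $n$. Approximate each member of $\mathscr C$ from inside and from outside by intervals with endpoints in $n^{-1}\mathbb Z$. If $D_n(\mathscr C)>\lambda$, then $|\mu_n(J)-\mu(J)|>\rho$ for one of at most $n^2$ such intervals $J$.

The relative entropy between two Bernoulli laws whose parameters differ by $\rho$ is at least $2\rho^2+4\rho^4/9$ [see Fedotov, Harremoës and Topsøe (2003)]. Chernoff's bound and the inequality $2n\rho^2\ge2\lambda^2-8$ give

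$$P(D_n(\mathscr C)>\lambda)\le2n^2\exp(8-4n\rho^4/9)\,e^{-2\lambda^2}.$$

For large $n$ this is at most $2e^{-2\lambda^2}$, which completes the proof of Theorem 1. □

## REFERENCES

ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

BRETAGNOLLE, J. and MASSART, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

EVANS, S. N. and MATSEN, F. A. (2012). The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. Roy. Statist. Soc. Ser. B* **74** 569–592.

FEDOTOV, A. A., HARREMOËS, P. and TOPSØE, F. (2003). Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory* **49** 1491–1498.

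FRIEDMAN, J. H. and RAFSKY, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7** 697–717.

GREEN, A., BALAKRISHNAN, S. and TIBSHIRANI, R. J. (2024). Two-sample testing with a graph-based total variation integral probability metric. arXiv:2409.15628.

KOLMOGOROV, A. N. (1933). Sulla determinazione empirica di una legge di distribuzione. *Giorn. Ist. Ital. Attuari* **4** 83–91.

KUIPER, N. H. (1960). Tests concerning random points on a circle. *Nederl. Akad. Wetensch. Proc. Ser. A* **63** 38–47.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

PADILLA, O. H. M., SHARPNACK, J., SCOTT, J. G. and TIBSHIRANI, R. J. (2018). The DFS fused lasso: Linear-time denoising over general graphs. *J. Mach. Learn. Res.* **18**(176) 1–36.

REEVE, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

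SLEATOR, D. D. and TARJAN, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* **26** 362–391.

TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.
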